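\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\P{\mathbb{P}}

\title{A short proof of the Catalan formulas\\ for pricing with online reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm that launches a product learns its quality from the same reviews as its customers, and must decide how long to keep selling. For a product that is either good or bad, Correa, Mari and Xia expressed the optimal stopping threshold and the seller's discounted reward as efficiently computable series of generalized Catalan numbers. We give a short, self-contained proof of their result. Its one substantial step is that a minimum cannot decrease when some of its terms are omitted. This inequality shows that the threshold policy is optimal, and its equality case is the Catalan formula. The proof uses no Bellman equation, index theory or martingales. With the same notation we also recover their bounds on the probability that the market learns the quality.
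\end{abstract}

\section{Introduction}

On an online platform, a sale brings the seller a payment and a review. The review changes what later buyers are willing to pay, so it can be profitable to sell below cost for a while. This interaction between \emph{pricing} and \emph{learning from reviews} has been studied in several models \cite{CIMS17,IMSZ19}.

Correa, Mari and Xia \cite{CMX24} proposed a model that can be solved exactly. Their main result gives the belief at which the seller should withdraw the product, and her reward under static and dynamic prices, in terms of the number of lattice paths that stay above a line. They reach it by following the belief one review at a time, and they take the threshold form of the optimal policy as given. That form can be justified by dynamic programming, or by the theory of bandits or of optimal stopping.

In this paper we prove the whole result directly. We view a policy as a set of review histories, and its reward as a sum over this set. We then replace the summands by others that are nonnegative on a threshold policy and nonpositive elsewhere, so that the maximization can be done term by term. The replacement is a combinatorial form of the running-minimum device of optimal stopping \cite{DLT72,W92,BF03}.

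\section{Preliminaries}

\subsection{The model}

We recall the model of \cite{CMX24}, in notation suited to our proof.

\paragraph{Product.} A product costs $c$ per unit and is \emph{good} with prior probability $x\in(0,1)$, and \emph{bad} otherwise. Given the quality, buyers like it independently, with probability $p$ if it is good and $q$ if it is bad, where $0\le q<c<p\le1$. The seller discounts by a factor $\delta\in(0,1)$.

\paragraph{Buyers.} One buyer arrives in each period. If the current prior is $y$, he accepts any price up to $yp+(1-y)q$, and after buying he posts a like or a dislike. The first period without a sale ends the process. We may imagine that all reviews are drawn in advance.

\paragraph{Priors.} A \emph{history} is a finite word of likes and dislikes, and $H$ is the set of all histories. The prefixes of $w$ include $w$ and the empty word. If $w$ has $\ell$ likes and $d$ dislikes, its discounted probabilities under the two qualities are
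\[
P(w)=\delta^{\ell+d}p^\ell(1-p)^d,\qquad Q(w)=\delta^{\ell+d}q^\ell(1-q)^d .
\]
These weights are multiplicative: $P(uv)=P(u)P(v)$ and $Q(uv)=Q(u)Q(v)$. The weight of a set is the sum of the weights of its elements, so $P(H)=Q(H)=1/(1-\delta)$. Conditioning on the quality gives the probability of $w$, and Bayes' rule gives the updated prior:
\[
p_x(\ell,d)=xp^\ell(1-p)^d+(1-x)q^\ell(1-q)^d,\qquad
x_{\ell,d}=x_w=\frac{xP(w)}{xP(w)+(1-x)Q(w)} .
\]
Histories of probability zero contribute nothing to the sums below.

\paragraph{Seller's problem.} A \emph{policy} is the set $S\subseteq H$ of histories after which a sale takes place. It can be any set that is closed under taking prefixes, including the empty set. An \emph{exit} of $S$ is a history outside $S$ whose proper prefixes all lie in $S$, and $\partial S$ is the set of exits. The histories outside $S$ are exactly the words $ew$ with $e\in\partial S$ and $w\in H$, and each has one such factorization.

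For $z\in(0,1)$, the condition $x_w\ge z$ means $P(w)\ge\lambda Q(w)$, where $\lambda=\frac{z(1-x)}{x(1-z)}$. We call $\lambda$ the \emph{level} of $z$. Selling until the prior falls below $z$ is therefore the \emph{threshold policy}
\[
S_\lambda=\{w\in H:\ P(u)\ge\lambda Q(u)\text{ for every prefix $u$ of $w$}\}.
\]

Let $R(y)$ be the profit from a sale at prior $y$. Under a \emph{static} price $\pi\in(c,xp+(1-x)q]$ we have $R(y)=\pi-c$. Under \emph{dynamic} prices the seller charges all that the buyer will pay, and $R(y)=yp+(1-y)q-c$. In both cases $R$ is affine, so the expected discounted reward of a policy is
\begin{equation}\label{eq:reward}
W_x(S)=\sum_{w\in S}\bigl(xP(w)+(1-x)Q(w)\bigr)R(x_w)=xR(1)P(S)+(1-x)R(0)Q(S).
\end{equation}
With a static price, buyers stop when the prior falls below $x_{\min}=\frac{\pi-q}{p-q}$, and $V(x)$ denotes the reward of that threshold policy. With dynamic prices the seller chooses when to stop. Then $V(x)=\sup_S W_x(S)$, and $x^*$ denotes the largest prior at which $V$ vanishes.\footnote{In \cite{CMX24}, $V$ is described by a one-step recursion. It is the same function. A nonempty policy is a first sale followed by one policy for each possible review, so our $V$ satisfies that recursion in both scenarios. The recursion is a $\delta$-contraction in the supremum norm, so it has only one bounded solution. Randomizing over policies only averages their rewards.}

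\subsection{Our Results}

In Section~\ref{sec:main} we prove the main result of \cite[Section 5]{CMX24}, stated here as Theorem~\ref{thm:main}. It consists of the Catalan series for $V(x)$ in both scenarios, the optimal policy with the formula for $x^*$, and the computation of these quantities within $\epsilon$ in $O(\log^2(1/\epsilon))$ operations. The proof rests on \eqref{eq:reward} and one lemma. It includes the boundary cases $q=0$ and $p=1$, and it bounds the loss caused by using an approximate threshold.

In Section~\ref{sec:learning} we recover the learning bounds of \cite[Section 6]{CMX24} by summing over exits. Section~\ref{sec:extension} treats star ratings. The closed forms for the symmetric case $q=1-p$ are in the Appendix.

\subsection{The Bandits Connection}

As observed in \cite{CMX24}, dynamic pricing is a one-armed Bernoulli bandit with a two-point prior; see \cite{BF79} for such bandits with general priors. When $q>0$ it is also a perpetual put option on the likelihood ratio $P/Q$. Indeed, compared with selling forever, stopping at an exit $e$ gains
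\[
\frac{Q(e)}{1-\delta}\Bigl((1-x)(c-q)-x(p-c)\frac{P(e)}{Q(e)}\Bigr).
\]
Our proof uses neither description, but both lead to earlier methods for the problem.

\section{Related proofs}

We begin with Correa, Mari and Xia \cite{CMX24}. They obtain $x_{\ell,d}$ and $p_x(\ell,d)$ by inductions on the one-step update, and find $x^*$ from an indifference equation. They use three facts without proof: that the optimal policy has threshold form, that the seller is indifferent at $x^*$, and that an approximation of $x^*$ may be substituted in the series for $V$. The usual way to supply these is to study the monotonicity and continuity of the solution of the Bellman equation. Here, conditioning on the quality has removed the inductions, and all three facts follow from Lemma~\ref{lem:cut}.

A second route goes through bandit theory. Banks and Sundaram \cite{BS92} show that the Gittins index of an arm with two possible types increases with the prior. The threshold then follows from the description of the stopping time that attains the index \cite{G79}; see \cite[Proposition 2.1]{NPYZ26} for a recent argument of this kind based on Snell's theory. For a two-armed problem with two states of nature, Keener \cite{K85} already expressed the optimal threshold through ladder variables and Spitzer series. We do not need to define an index, or to know beforehand that an optimal policy exists.

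A third route is optimal stopping of random walks, as in Darling, Liggett and Taylor \cite{DLT72} and Mordecki \cite{M02}. The elementary treatment of Christensen and Irle \cite{CI17} reduces the problem to the ladder process and checks that the candidate value is excessive. It then uses the Pecherskii--Rogozin identity to match the ladder form of the threshold with its running-minimum form. In our proof, that matching is the last sentence of the proof of Lemma~\ref{lem:cut}.

Closest to our argument are Weber's prevailing charge \cite{W92}, which is the running minimum of the index, and the representation of payoffs by running extrema of Bank and F\"ollmer \cite{BF03}. The idea of comparing the reward with a running minimum belongs to these works and to \cite{DLT72}, and Lemma~\ref{lem:cut} is equivalent to the known solution of the put. Our contribution is to write the running minimum as a minimum over the cuts of a word. No index or representation then has to be constructed, and conditioning at a stopping time becomes the product of two sums.

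\section{A Direct Combinatorial Approach}\label{sec:main}

Let $a=\log\frac pq$ and $b=\log\frac{1-q}{1-p}$, so that $\log(P(w)/Q(w))=a\ell-bd$.

\begin{definition}[Catalan's quadrilateral \cite{CMX24}]
The number $C_m^{a,b}(\ell,d)$ counts the histories with $\ell$ likes and $d$ dislikes in which every prefix, with $\ell'$ likes and $d'$ dislikes, satisfies $a\ell'-bd'\ge-m$.
\end{definition}

If $q=0$ or $p=1$, we read the condition on a prefix $u$ as $P(u)\ge\exp(-m)Q(u)$. In all cases, then, $C_m^{a,b}$ counts the histories of $S_\lambda$ for $m=\log(1/\lambda)$. For $\theta\in\{p,q\}$ let
\[
\Phi(\theta)=(\theta-c)\sum_{\ell,d\ge0}\delta^{\ell+d}\,C_0^{a,b}(\ell,d)\,\theta^\ell(1-\theta)^d .
\]

\begin{theorem}[Correa, Mari and Xia]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that sales continue until the prior falls below $z\in(0,1)$, and let $m=\log\frac{x(1-z)}{z(1-x)}$.\footnote{The logarithms in $a$, $b$ and $m$ must have the same base. The base $\frac{1-q}{1-p}$ printed for $m$ in \cite{CMX24} corresponds to the normalization $b=1$.} The probability that a sale is made after exactly $\ell$ likes and $d$ dislikes is $C_m^{a,b}(\ell,d)\,p_x(\ell,d)$, and the seller's reward is
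\begin{equation}\label{eq:series}
\sum_{\ell,d\ge0}\delta^{\ell+d}\,C_m^{a,b}(\ell,d)\,p_x(\ell,d)\,R(x_{\ell,d}).
\end{equation}
Under a static price, $V(x)$ is this series with $z=x_{\min}$.
\item[(ii)] Under dynamic prices,
\[
x^*=\frac{\Phi(q)}{\Phi(q)-\Phi(p)},
\]
and selling until the prior falls below $x^*$ is optimal among all policies. Thus $V(x)$ is the series \eqref{eq:series} with $z=x^*$.
\item[(iii)] For $0<\epsilon\le\frac12$, the threshold $x^*$ and the value $V(x)$ in either scenario can be computed within $\epsilon$ using $O(\log^2(1/\epsilon))$ arithmetic operations and comparisons. The constant depends only on $\delta$.
\end{enumerate}
\end{theorem}

Part (i) follows by grouping the histories of $S_\lambda$ according to $(\ell,d)$: there are $C_m^{a,b}(\ell,d)$ of them, each has probability $p_x(\ell,d)$, and \eqref{eq:reward} becomes \eqref{eq:series}. For the other two parts we need the following lemma.

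\begin{lemma}\label{lem:cut}
Let $\kappa=Q(S_1)/P(S_1)$. For every $\lambda>0$, the policy $S_\lambda$ maximizes $\kappa P(S)-\lambda Q(S)$ over all policies $S$.
\end{lemma}

\begin{proof}
Cut a history in two, weigh the first part by $P$ and the second by $Q$, and keep the lightest cut:
\[
M(w)=\min_{w=uv}P(u)Q(v),\qquad k=\frac{M(H)}{P(H)} .
\]
Either part may be empty, so $0\le M\le Q$ and all sums converge. Since $Q$ is multiplicative,
\begin{equation}\label{eq:sign}
M(w)-\lambda Q(w)=\min_{w=uv}\bigl(P(u)-\lambda Q(u)\bigr)Q(v).
\end{equation}
This is nonnegative on $S_\lambda$ and nonpositive elsewhere. Hence $S_\lambda$ maximizes $M(S)-\lambda Q(S)$.

For any two histories $e$ and $w$,
\begin{equation}\label{eq:key}
M(ew)\le P(e)M(w),
\end{equation}
because the right side is the minimum defining $M(ew)$ with the cuts before the end of $e$ omitted. Equality holds if $e$ is an exit of $S_\lambda$: in \eqref{eq:sign} for the word $ew$, each omitted cut gives a nonnegative term, while the cut at the end of $e$ gives a nonpositive one. Summing \eqref{eq:key} over $e\in\partial S$ and $w\in H$ yields
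\[
M(H\setminus S)\le P(\partial S)M(H)=kP(\partial S)P(H)=kP(H\setminus S).
\]
Subtracting from $M(H)=kP(H)$, we get $kP(S)\le M(S)$, with equality for every threshold policy. Therefore
\[
kP(S)-\lambda Q(S)\le M(S)-\lambda Q(S)\le M(S_\lambda)-\lambda Q(S_\lambda)=kP(S_\lambda)-\lambda Q(S_\lambda).
\]
Finally, \eqref{eq:sign} and $M\le Q$ give $M=Q$ on $S_1$, so $kP(S_1)=M(S_1)=Q(S_1)$ and $k=\kappa$.
\end{proof}

\paragraph{Finding $x^*$: proof of (ii).}
We have $\Phi(p)=(p-c)P(S_1)>0$ and $\Phi(q)=(q-c)Q(S_1)<0$. So $z=\Phi(q)/(\Phi(q)-\Phi(p))$ lies in $(0,1)$, and its odds and its level are
\begin{equation}\label{eq:odds}
\frac z{1-z}=\kappa\,\frac{c-q}{p-c},\qquad \lambda=\kappa\,\frac{(1-x)(c-q)}{x(p-c)} .
\end{equation}
With this $\lambda$, equation \eqref{eq:reward} reads
\begin{equation}\label{eq:scaled}
W_x(S)=\frac{(1-x)(c-q)}{\lambda}\bigl(\kappa P(S)-\lambda Q(S)\bigr),
\end{equation}
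so $S_\lambda$ is optimal by Lemma~\ref{lem:cut}. To identify $z$, note that $W_x(S_1)=x\Phi(p)+(1-x)\Phi(q)$. For $x>z$ this is positive, so $V(x)>0$. For $x=z$ it is zero and $\lambda=1$, so $V(z)=0$. Hence $z=x^*$. \qed

\paragraph{Approximating $x^*$ and $V(x)$: proof of (iii).}
Fix $N\ge1$. The histories of length at least $N$ have total weight $\eta=\delta^N/(1-\delta)$ under both $P$ and $Q$. As $|R|\le1$, keeping only the terms with $\ell+d<N$ changes \eqref{eq:series} by at most $\eta$. These terms take $O(N^2)$ operations to compute, by Pascal's rule: $C_m^{a,b}(\ell,d)$ is $0$ if an argument is negative or $(\ell,d)$ violates the constraint, and otherwise it is $1$ at the origin and $C_m^{a,b}(\ell-1,d)+C_m^{a,b}(\ell,d-1)$ elsewhere. This handles a static price.

For dynamic prices, truncate $P(S_1)$ and $Q(S_1)$ in the same way. Each decreases by at most $\eta$ and remains at least $1$. We thus obtain $\rho\kappa$ in place of $\kappa$, with $(1+\eta)^{-1}\le\rho\le1+\eta$. The threshold computed from \eqref{eq:odds} has log-odds within $\eta$ of those of $x^*$, so it is within $\eta$ of $x^*$. Its level is $\rho\lambda$. Lemma~\ref{lem:cut} at that level gives $\kappa\bigl(P(S_\lambda)-P(S_{\rho\lambda})\bigr)\le\rho\lambda\bigl(Q(S_\lambda)-Q(S_{\rho\lambda})\bigr)$, and so, by \eqref{eq:scaled},
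\[
0\le V(x)-W_x(S_{\rho\lambda})\le(1-x)(c-q)(\rho-1)\bigl(Q(S_\lambda)-Q(S_{\rho\lambda})\bigr)\le\frac{\eta}{1-\delta}.
\]
We then evaluate $W_x(S_{\rho\lambda})$ within $\eta$ as above. The total error is at most $2\delta^N/(1-\delta)^2$, so $N=O(\log(1/\epsilon))$ suffices. \qed

\medskip
This proves Theorem~\ref{thm:main}. When $0<q<p<1$ and $a/b$ is rational, the computation also yields the exact stopping rule. The numbers $a\ell-bd$ then lie in a lattice, so $S_{\lambda'}=S_\lambda$ for all $\lambda'\le\lambda$ close enough to $\lambda$. For large $N$ this applies to the computed level $\lambda'=\rho\lambda/(1+\eta)$.

\section{The Probability of Learning}\label{sec:learning}

The market learns the quality if a bad product is eventually withdrawn, or a good one is sold forever. The bounds below are proved in \cite{CMX24} with Chebyshev's inequality and optional stopping. We use instead Wald's argument for the errors of a sequential test \cite{W45}. Write $D(z)$ for the update of a prior $z$ after one dislike.

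\begin{lemma}\label{lem:learning}
Suppose that sales continue until the prior falls below $z$, where $0<z\le x$. A bad product is withdrawn almost surely, and
\[
\frac{x-z}{x(1-z)}<\P(\text{sold forever}\mid\text{good})\le\frac{x-D(z)}{x(1-D(z))}.
\]
The unconditional probability of selling forever is $x$ times the middle term.
\end{lemma}

\begin{proof}
Let $\lambda\le1$ be the level of $z$, and let $P_1,Q_1$ be the weights with $\delta$ replaced by $1$. On $S_\lambda$ we have $Q_1\le\sqrt{P_1Q_1/\lambda}$. Summing over histories of length $t$, a bad product is still sold after $t$ reviews with probability at most
\[
\lambda^{-1/2}\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr)^t .
\]
This tends to $0$ because $p\ne q$. Hence $Q_1(\partial S_\lambda)=1$, which gives the first and last claims.

Every exit $e$ is a history of $S_\lambda$ followed by a dislike, so $\lambda\frac{1-p}{1-q}Q_1(e)\le P_1(e)<\lambda Q_1(e)$. Summing over exits, the probability $FN=P_1(\partial S_\lambda)$ of withdrawing a good product satisfies
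\[
\lambda\,\frac{1-p}{1-q}\le FN<\lambda .
\]
Now $1-\lambda=\frac{x-z}{x(1-z)}$, and replacing $z$ by $D(z)$ multiplies $\lambda$ by $\frac{1-p}{1-q}$.
\end{proof}

Since $P\ge Q$ on $S_1$, we have $\kappa\le1$, and \eqref{eq:odds} gives $x^*\le\frac{c-q}{p-q}<x_{\min}$. The dynamic policy therefore contains the static one, and $FN_{\text{static}}\ge FN_{\text{dynamic}}$. Both are positive when $p<1$.

\section{Extension}\label{sec:extension}

Suppose that reviews take values in any finite set, such as one to five stars, with one distribution for each quality. Let $p$ and $q$ now be the expected utilities of a good and a bad product, and let $P(w)$ and $Q(w)$ still be the discounted probabilities of a history. Equation \eqref{eq:reward} is unchanged, and Lemma~\ref{lem:cut} used only that the weights are nonnegative, multiplicative and summable. The proof of (ii) therefore applies as written. It is optimal to sell until the prior falls below the value $x^*$ given by
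\[
\frac{x^*}{1-x^*}=\frac{(c-q)\,Q(S_1)}{(p-c)\,P(S_1)} .
\]

\begin{thebibliography}{99}

\bibitem{BF03} P.~Bank and H.~F\"ollmer. American options, multi-armed bandits, and optimal consumption plans: a unifying view. In \emph{Paris-Princeton Lectures on Mathematical Finance 2002}. Springer, 2003.

\bibitem{BS92} J.~S. Banks and R.~K. Sundaram. A class of bandit problems yielding myopic optimal strategies. \emph{J. Appl. Probab.}, 29:625--632, 1992.

\bibitem{BF79} D.~A. Berry and B.~Fristedt. Bernoulli one-armed bandits---arbitrary discount sequences. \emph{Ann. Statist.}, 7:1086--1105, 1979.

\bibitem{CI17} S.~Christensen and A.~Irle. A general method for finding the optimal threshold in discrete time. arXiv:1710.08250, 2017.

\bibitem{CMX24} J.~Correa, M.~Mari, and A.~Xia. Dynamic pricing with Bayesian updates from online reviews. arXiv:2404.14953, 2024.

\bibitem{CIMS17} D.~Crapis, B.~Ifrach, C.~Maglaras, and M.~Scarsini. Monopoly pricing in the presence of social learning. \emph{Management Science}, 63, 2017.

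\bibitem{DLT72} D.~A. Darling, T.~Liggett, and H.~M. Taylor. Optimal stopping for partial sums. \emph{Ann. Math. Statist.}, 43:1363--1368, 1972.

\bibitem{G79} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B}, 41:148--177, 1979.

\bibitem{IMSZ19} B.~Ifrach, C.~Maglaras, M.~Scarsini, and A.~Zseleva. Bayesian social learning from consumer reviews. \emph{Operations Research}, 67, 2019.

\bibitem{K85} R.~Keener. Further contributions to the ``two-armed bandit'' problem. \emph{Ann. Statist.}, 13:418--422, 1985.

\bibitem{M02} E.~Mordecki. Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.}, 6:473--493, 2002.

\bibitem{NPYZ26} K.~Noba, J.-L. P\'erez, K.~Yamazaki, and Q.~Zhang. Continuous-time multi-armed bandits under random intervention times. arXiv:2603.03661, 2026.

\bibitem{W45} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 16:117--186, 1945.

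\bibitem{W92} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 2:1024--1033, 1992.

\end{thebibliography}

\appendix
\section*{Appendix}

In the symmetric case, the classical first-passage decomposition sums all the series.

\begin{lemma}
Let $q=1-p>0$, and put $r_\theta=\frac{2\delta(1-\theta)}{1+\sqrt{1-4\delta^2pq}}$ for $\theta\in\{p,q\}$. Then $\Phi(\theta)=(\theta-c)\frac{1-r_\theta}{1-\delta}$. Moreover, let $z\in(0,x]$ have level $\lambda$, and let $n$ be the least number of dislikes that takes the prior from $x$ below $z$. Then
\[
W_x(S_\lambda)=\frac{xR(1)(1-r_p^n)+(1-x)R(0)(1-r_q^n)}{1-\delta},\qquad FN=(q/p)^n .
\]
\end{lemma}

\begin{proof}
Here $a=b$, so the exits of $S_\lambda$ are the histories at which dislikes first outnumber likes by $n$. These are the concatenations of $n$ exits of $S_1$, each obtained once. An exit of $S_1$ is either a dislike, or a like followed by two exits of $S_1$. Hence $r=P(\partial S_1)$ satisfies $r=\delta(1-p)+\delta pr^2$, and $P(\partial S_\lambda)=r^n$.

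For any policy, $P(H\setminus S)=P(\partial S)P(H)$ gives $P(S)=(1-P(\partial S))/(1-\delta)$. In particular $r<1$. The quadratic has one root on each side of $1$, so $r=r_p$. The same argument applies to $Q$, and the formulas for $\Phi$ and, by \eqref{eq:reward}, for $W_x$ follow. Finally, $P_1(e)=(q/p)^nQ_1(e)$ at every exit, and $Q_1(\partial S_\lambda)=1$ by Lemma~\ref{lem:learning}.
\end{proof}

If $\bar z$ is the smallest reachable prior that is at least $z$, then sales stop at $D(\bar z)$, and $(q/p)^n=\frac{1-x}{x}\cdot\frac{D(\bar z)}{1-D(\bar z)}$. Consequently
\[
\frac{FN_{\text{static}}}{FN_{\text{dynamic}}}=\frac{1/D(\bar x^*)-1}{1/D(\bar x_{\min})-1}.
\]
This is the ratio given in \cite{CMX24}, where both thresholds are implicitly taken to be reachable priors.

\end{document}
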